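# The Exact Joint Cost of Staleness and Differential Privacy in Asynchronous Federated Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Asynchronous federated learning (AFL) with an untrusted server is slowed in two ways: gradients arrive late, and they are blurred for differential privacy (DP). Li, Yang, Ren and Zhao proposed reducing the second loss by shrinking the sensitivity as the gradient decays. We determine how far this, or any other improvement, can go in high dimension. For Wishart quadratics we find the exact limiting error of the best algorithm, at every iteration and for every in-order pattern of delays and privacy budgets. It solves one linear delay recursion. The lower bound is non-asymptotic, covers all pure-DP mechanisms, and needs no sampling noise. A second algorithm matches it, up to a constant factor in the exponent, on all smooth strongly convex objectives whose per-sample gradients are bounded by a constant multiple of the population gradient.

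## 1 Introduction

Federated learning trains a shared model while the data stay on edge servers. When the Cloud server does not wait for slow participants, it works with stale gradients. When it is not trusted, each message must also be private.

Li et al. [1] analyzed these two effects together. In their protocol, every message is computed from $b$ samples at an old model and is $\varepsilon$-DP. Their algorithm AUDP uses a fixed noise scale. Their algorithm MAPA lowers the sensitivity in stages, so that the noise decays along with the gradient.

This raises a question that statistical lower bounds do not answer. Suppose that all samples agree, so that nothing prevents the sensitivity from tending to zero. How fast can it shrink, and how do staleness and privacy combine to limit that speed?

Let $N$ be the dimension. Let message $t$ have staleness $\tau(t)$ and budget $\varepsilon_t$. We make three contributions.

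1. **An exact law.** On Wishart quadratics with limiting condition number $\kappa$, the smallest achievable relative error after $t$ messages converges, as $N\to\infty$, to the solution of
$$s_t=(1-\beta_t)s_{t-1}+\beta_t\Big(\frac{\sqrt\kappa-1}{\sqrt\kappa+1}\Big)^2s_{t-1-\tau(t)},\qquad \beta_t=1-e^{-2b\varepsilon_t/N},$$
with $s_0=1$ (Theorems 1 and 3).

2. **The worst-case complexity.** With constant $\tau$ and $\varepsilon$, relative error $\alpha$ takes
$$\Theta\Big(\sqrt\kappa\,\Big(\tau+1+\frac N{b\varepsilon}\Big)\log\frac1\alpha\Big)\tag{1}$$
iterations, provided $N$ exceeds both this number and $\kappa$ by a logarithmic factor (Theorems 2 and 4). Privacy thus acts as an extra staleness of order $N/(b\varepsilon)$. Both theorems also cover varying delays and budgets.

3. **The price of asynchrony.** Without privacy, cyclic and synchronous schedules have the same optimal rate per message. With privacy they differ, and in the ill-conditioned limit the largest ratio is $1.298\ldots$

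Section 2 discusses earlier work, and Sections 3 and 4 set up the model. Section 5 gives the lower bounds and Section 6 the algorithms. Section 7 evaluates the law on two schedules, and Section 8 concludes.

## 2 Related Work

Without privacy, delay $\tau$ forces order $(\tau+1)\sqrt\kappa\log(1/\alpha)$ iterations; see [2], [4], and the randomized oracle framework of [3]. Lower bounds for private learning with an untrusted server [5]–[7] draw their strength from sampling noise. When there is none, packing [8] gives order $N\log(1/\alpha)/(b\varepsilon)$ iterations; see [9] for private optimization under interpolation. To our knowledge, the best previous bound in our setting is the sum of these two. Bound (1) multiplies the privacy term by $\sqrt\kappa$.

The closest work is that of Menart and Nikolov [10]. They prove dimension-dependent lower bounds for private and information-limited gradient oracles, also with identical losses and at most about $N$ queries. That construction is nonsmooth. Their bound for smooth losses rests on mean estimation, and they do not consider delay.

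For compressed gradients, a product of $\sqrt\kappa$ and the compression factor is known when an adversary chooses the compressor [11]. Here the algorithm chooses its own mechanism. For arbitrary quantizers, Lin, Kostina and Hassibi [12] bound the contraction factor by the maximum of an optimization term and a communication term. Their worker may evaluate gradients at points unknown to the server. Our stronger bound depends on gradients being taken at the Cloud's models, as in [1].

We borrow several ideas. The persistence of the Wishart law under adaptive queries is from Braverman et al. [13]. Without privacy or delay, our recursion gives the known error of conjugate gradient [14]. Lemma 3 is a large-deviation form of the sequential rate-distortion bound of networked control [15], [16]. Its proof uses the sharp Young inequality, as did Lieb's proof of the entropy power inequality [17]. Algorithm 2 combines acceleration under relative noise [19], quantile-based clipping [20], and sign measurements in the spirit of [5].

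## 3 System Models and Problem Statement

### 3.1 Stochastic Optimization

We minimize $f(x)=\mathbb E_\xi F(x,\xi)$ over $\mathbb R^N$, starting from $x_0=0$. The minimum is $f^*=f(x^*)$. An instance has *zero variance* if $F(\cdot,\xi)=f$ for all $\xi$. Our hard instances have zero variance, so they satisfy every variance bound.

**Definition 1 (Wishart instance).** Let $M>N$. Let $X\in\mathbb R^{M\times N}$ and $h\in\mathbb R^N$ have independent standard normal entries. The Wishart instance is the zero-variance instance
$$f(x)=\tfrac12x^\top Hx-h^\top x,\qquad H=X^\top X.$$
We write $q=N/M$ and $\operatorname{err}(x)=(f(x)-f^*)/(f(0)-f^*)$.

For $m\ge n$, the singular values of a standard Gaussian $m\times n$ matrix lie in
$$[\sqrt m-\sqrt n-u,\ \sqrt m+\sqrt n+u]\tag{2}$$
with probability at least $1-2e^{-u^2/2}$ [22]. So the condition number of $H$ tends to the $\kappa$ for which $q=((\sqrt\kappa-1)/(\sqrt\kappa+1))^2$.

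### 3.2 Asynchronous Updates

Put $p(t)=t-1-\tau(t)\in\{0,\dots,t-1\}$. Iteration $t=1,\dots,T$ runs as follows.

- An edge server whose latest model is $x_{p(t)}$ draws $b$ fresh samples. The *record* of a sample $\xi$ is the list $(\nabla F(x_j,\xi))_{j\le p(t)}$.
- It applies a randomized mechanism $\mathcal M_t$ to the $b$ records and the earlier messages $Z_{<t}$. It sends the result $Z_t$, which lies in a standard Borel space.
- The Cloud server computes $x_t$ as an arbitrary function of $Z_{\le t}$.

The output is $x_T$. Public randomness is allowed. The lower bounds let $\mathcal M_t$ read all earlier messages, while our algorithms read only $Z_{\le p(t)}$.

**Assumption 1 (In-order schedule).** The numbers $p(t)$ and $\varepsilon_t$ are fixed in advance, and $p$ is nondecreasing.

This includes the cyclic schedule simulated in [1]. The lower bounds apply to any other fixed schedule after replacing $p(t)$ by $\max_{i\le t}p(i)$.

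### 3.3 Adversary Model and Notation

As in [1], the Cloud is honest but curious, so every message must be private. We seek the least possible error of $x_T$. The answer involves the following quantities.

| Symbol | Definition |
|---|---|
| $\beta_t$ | $1-e^{-2b\varepsilon_t/N}$ |
| $s_t(q)$, the optimal error | $s_0=1,\quad s_t=(1-\beta_t)s_{t-1}+\beta_t\,q\,s_{p(t)}$ |
| $n_t$, the effective number of rounds | $n_0=0,\quad n_t=(1-\beta_t)n_{t-1}+\beta_t(1+n_{p(t)})$ |
| $c,\ C$ | positive absolute constants |

Induction and convexity of $n\mapsto q^n$ give
$$s_t(q)\ge q^{n_t}.\tag{3}$$
Suppose $\beta_t=\beta$ and $p(t)=\max(0,t-1-\tau)$, and put $D=\tau+1/\beta$. Every linear function of slope $1/D$ solves the recursion for $n_t$. Comparing with the initial values $n_j=0$, $-\tau\le j\le0$, yields
$$\frac TD\le n_T\le\frac{T+\tau}D,\qquad D=\Theta\Big(\tau+1+\frac N{b\varepsilon}\Big).\tag{4}$$

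## 4 Differential Privacy

**Definition 2.** An algorithm is *private* if each $\mathcal M_t$ is $\varepsilon_t$-DP. That is, for all values of the records, the earlier messages and the public randomness, replacing one record changes the probability of any event by a factor of at most $e^{\varepsilon_t}$.

AUDP and MAPA are private in this sense when gradients are clipped sample by sample. Replacing all $b$ records by zero records gives the only consequence of privacy that our lower bounds use:
$$\mathcal M_t(\,\cdot\mid\text{records},Z_{<t})\le e^{b\varepsilon_t}\,\nu_t(\,\cdot\mid Z_{<t}).\tag{5}$$
Here $\nu_t$ is a probability measure that does not depend on the records. Conversely, a unanimous batch can convey almost $b\varepsilon_t$ nats.

**Lemma 1.** Let $0<\zeta<1/2$ and $1\le m\le e^{b\varepsilon-1/\zeta}$. There is an $\varepsilon$-DP mechanism on $b$ votes in $\{1,\dots,m\}$ that returns $j$ with probability $1-2\zeta$ whenever all votes equal $j$.

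*Proof.* Let $\psi(k)=\zeta\log\big(1+(e^{1/\zeta-2}-1)e^{\varepsilon(k-b)}\big)$. This function is convex and increasing, and
$$\psi(b)=1-2\zeta,\qquad\psi(0)\le\zeta/m,\qquad\psi'\le\varepsilon\min(\psi,\zeta).$$
If $j$ has $k_j$ votes, return $j$ with probability $\psi(k_j)$. Return $\perp$ with the remaining probability. Convexity gives $\sum_j\psi(k_j)\le m\psi(0)+\psi(b)\le1-\zeta$, so $\Pr(\perp)\ge\zeta$.

Changing one vote changes each $\psi(k_j)$ by a factor of at most $e^\varepsilon$. It raises one count and lowers another, so $\Pr(\perp)$ moves by at most $\varepsilon\zeta$. This is a factor of at most $1+\varepsilon$. ∎

## 5 Lower Bounds for Private Asynchronous Learning

### 5.1 Convergence Analysis on the Wishart Instance

Let $T<N$. Choose orthonormal vectors $v_1,\dots,v_T$, with $v_t$ a function of $Z_{\le t}$, such that $x_t\in V_t=\operatorname{span}(v_1,\dots,v_t)$. Let $P_t$ project onto $V_t^\perp$, and set
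$$E_t=2\big(\min_{V_t}f-f^*\big),\qquad r_t=-\nabla f\big(\operatorname*{argmin}_{V_t}f\big).$$
Then $\operatorname{err}(x_T)\ge E_T/E_0$. The next lemma says that each gain in the objective adds a fresh Gaussian term to the residual $r_t$.

**Lemma 2.** Run any algorithm, private or not, on the Wishart instance. On an enlarged probability space there are $g_0=h,g_1,\dots,g_T\sim\mathcal N(0,I_N)$ and $\ell_t>0$ with $\ell_t^2\sim\chi^2_{M-t+1}$ such that the following hold.

**(a)** In the list $g_0,Z_1,\ell_1,g_1,Z_2,\ell_2,g_2,\dots$, each $\ell_t$ and $g_t$ is independent of its predecessors. Given its predecessors, $Z_t$ has the law prescribed by $\mathcal M_t$. The same holds in the *delayed order*, where $Z_t$ is placed between $g_{p(t)}$ and $\ell_{p(t)+1}$ and the messages keep their relative order.

**(b)** $r_t=P_t\sum_{s=0}^tc_sg_s$, where $c_0=1$ and, for $s\ge1$,
$$c_s=-\langle r_{s-1},v_s\rangle/\ell_s,\qquad c_s^2=E_{s-1}-E_s.$$

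**(c)** $\|r_t\|^2/E_t\sim\chi^2_{M-N+1}$.

*Proof.* See Appendix A.1. ∎

To make $r_t$ small, the Cloud must approximate $\sum_sc_sg_s$. Only messages with $p(i)\ge s$ can describe $g_s$. Accordingly, for $\mathbf c\in\mathbb R^{t+1}$ define
$$w_{s,t}=\prod_{i\le t:\ p(i)\ge s}(1-\beta_i),\qquad w_t(\mathbf c)=\sum_{s=0}^tc_s^2w_{s,t}.$$

**Lemma 3.** Suppose the algorithm is private. For every fixed $\mathbf c\in\mathbb R^{t+1}$, every function $y(Z_{\le t})\in\mathbb R^N$ and every $a\in(0,1)$,
$$\Pr\Big\{\Big\|\sum_{s=0}^tc_sg_s-y\Big\|^2<(1-a)N\,w_t(\mathbf c)\Big\}\le e^{-a^2N/4}.$$

*Proof.* See Appendix A.2. ∎

Together the lemmas bound the remaining error by a weighted sum of past progress. Solving that inequality gives the main result.

**Theorem 1.** Let $\eta,\delta\in(0,1/2]$ and $q_\eta=(1-\eta)q/(1-\eta q)$. Suppose
$$N\ge\frac C{\eta^2}\Big(T+\frac1{1-q}\Big)\log\frac T{\eta\delta(1-q)}.$$
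Then every private algorithm, run on the Wishart instance, satisfies
$$\operatorname{err}(x_T)\ge(1-2\eta)\,s_T(q_\eta)-\delta$$
with probability at least $1-\delta$.

*Proof.* See Appendix A.3. ∎

### 5.2 Worst-Case Bounds

**Theorem 2.** Fix a private algorithm and $L,\Delta,R>0$.

**(i)** Let $\kappa\ge64$, $0<\alpha\le1/8$ and $N\ge C(T+\kappa)\log(\kappa T/\alpha)$. There is a zero-variance quadratic with Hessian spectrum in $[L/\kappa,L]$ and $\Delta/2\le f(0)-f^*\le\Delta$ on which, with probability at least $3/4$,
$$f(x_T)-f^*\ge\Delta\big(\tfrac14e^{-43n_T/\sqrt\kappa}-\alpha\big).$$

**(ii)** Let $N\ge C(T+n_T^2)\log(2T)$. There is a zero-variance, convex, $L$-smooth instance with $\|x^*\|\le R$ and $\|\nabla f\|\le LR$ everywhere on which, with probability at least $3/4$,
$$f(x_T)-f^*\ge\frac{cLR^2}{(1+n_T)^2},\qquad\|\nabla f(x_T)\|^2\ge\frac{cL\,(f(0)-f^*)}{(1+n_T)^2}.$$

*Proof.* See Appendix A.4. ∎

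**Remark 1.** In part (i), $\|\nabla f\|^2\ge2(L/\kappa)(f-f^*)$. Consider a clipping bound that starts at $\sqrt{2L\Delta}$ and stays above the gradient norm, as MAPA intends. In the range of the theorem, it can be halved only $O(n_T/\sqrt\kappa+\log\kappa)$ times in $T$ iterations.

**Remark 2.** The instance in part (ii) satisfies Assumption 1 of [1]. The bounds in [1] contain no $N$ because they take the second moment of the noise to be $2\Delta S^2/\varepsilon^2$, where $\Delta S$ is the sensitivity. That is the value for $N=1$. The density proportional to $e^{-\varepsilon\|\cdot\|/\Delta S}$ on $\mathbb R^N$, which their privacy proof uses, has second moment $N(N+1)\Delta S^2/\varepsilon^2$. Part (ii) shows that no mechanism removes the dependence on $N$.

**Remark 3.** Some restriction on $T/N$ is necessary in part (i). Once the Cloud has published $N$ independent models, a record determines the quadratic, and the edge servers can transmit its minimizer directly. For (1), our restriction requires $b\varepsilon$ to exceed $\sqrt\kappa$ by logarithmic factors.

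## 6 Algorithms that Match the Lower Bounds

### 6.1 Basic Idea

A message of $b\varepsilon_t$ nats can name a direction that captures a fraction $\beta_t$ of the squared norm of a given vector. Algorithm 1 applies this to the part of the latest residual that earlier messages have not yet captured. It uses exponentially large codebooks, and its purpose is to show that Theorem 1 is exact. Algorithm 2 gives up a constant factor. In return it is efficient and tolerates samples that disagree.

### 6.2 Pipelined Private Conjugate Gradient

**Algorithm 1.** For each $t$, draw a public codebook of $m_t=\lfloor e^{b\varepsilon_t-\sqrt N}\rfloor$ standard Gaussian vectors. The *candidates* at time $t$ are their projections onto $V_{t-1}^\perp$, normalized to unit length. The *intended index* $j_t$ is that of the candidate with the largest inner product with
$$\rho_t=P_{t-1}r_{p(t)}.$$

*Edge server side.*
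1. From each record, compute $r_0,\dots,r_{p(t)}$.
2. From these, compute $j_{p(t)+1},\dots,j_t$ in turn, assuming that the messages in transit carry their intended indices.
3. Let the record vote for $j_t$, or for $1$ if the computation is undefined. Release the votes through Lemma 1 with $\zeta=N^{-1/2}$.

*Cloud server side.*
1. Let $v_t$ be the candidate named by $Z_t$, reading $\perp$ as $1$.
2. For $t<T$, publish $x_t=v_t$.
3. Output $x_T=N^{-1/2}\sum_{j\le T}\bar y_jv_j$, with the deterministic coefficients $\bar y_j$ defined in Appendix A.5.

Each record casts one vote, so the algorithm is private.

**Theorem 3.** Fix $T$ and $p$. Let $N\to\infty$ so that $q$ and each $\beta_t$ converge to limits in $(0,1)$. On the Wishart instance, Algorithm 1 satisfies $\operatorname{err}(x_T)=s_T(q)+o_P(1)$. Every private algorithm satisfies $\operatorname{err}(x_T)\ge s_T(q)-o_P(1)$.

*Proof.* See Appendix A.5. ∎

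### 6.3 Acceleration with Adaptive Gradient Bounds

MAPA infers a per-sample gradient bound from the population gradient. The following condition makes that inference valid. Zero-variance instances satisfy it with $\lambda=1$.

**Assumption 2.** For some $\lambda\ge1$, $\|\nabla F(x,\xi)\|\le\lambda\|\nabla f(x)\|$ for all $x$ and $\xi$.

Suppose $1/b\le\varepsilon_t\le1$. A *measurement* is the batch average of a function with values in an interval of length $l$, plus Laplace noise of scale $l$. It is $(1/b)$-DP, so message $t$ can carry $\lfloor b\varepsilon_t\rfloor$ measurements.

Divide time into *epochs* $(t_j,t_{j+1}]$, with $t_0=0$. A message $i$ in this epoch is *fresh* if $p(i)\ge t_j$. The epoch ends as soon as its fresh messages have $\sum\beta_i\ge1$. Other messages are discarded.

**Algorithm 2.** Set $\mu=L/\kappa$, $B=1000\lambda^4$, $\omega=1/(B\sqrt\kappa)$ and $\theta_j=2^{-j}\sqrt{120\kappa LT\Delta}$. Let $J$ be the least index with $\theta_J^2\le\alpha L\Delta/(40\sqrt\kappa)$. Start from $\bar x=z=0$. Each step takes two epochs, during which the Cloud publishes $y=(\bar x+\omega z)/(1+\omega)$.

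1. Split the measurements of the first epoch evenly among $j=0,\dots,J$. Average them to estimate $\pi_j=\Pr\{\|\nabla F(y,\xi)\|\ge\theta_j\}$. Let $\theta$ be the largest level whose estimate is at least $1/(4\lambda)$, or $\theta_J$ if there is none. Put $G=4\lambda\theta$.
2. For each measurement of the second epoch, draw a public $a\sim\mathcal N(0,I_N)$ and measure $\min(\|\nabla F\|,G)\operatorname{sign}\langle a,\nabla F\rangle$. Let $\tilde g$ be the average of the vectors $\sqrt{\pi/2}\,a\cdot(\text{answer})$.
3. Set $\bar x\leftarrow y-\tilde g/(BL)$ and $z\leftarrow(1-\omega)z+\omega y-(\omega/\mu)\tilde g$.

The output is $x_T=\bar x$.

**Theorem 4.** Let $f$ be $L$-smooth and $(L/\kappa)$-strongly convex, with $f(0)-f^*\le\Delta$, and let Assumption 2 hold. Suppose $0<\alpha\le1/2$, $1/b\le\varepsilon_t\le1$ and $N\ge C\lambda^2\log^2(\kappa T/\alpha)$. If
$$n_T\ge C\lambda^4\sqrt\kappa\log(1/\alpha),$$
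then Algorithm 2 achieves $f(x_T)-f^*\le\alpha\Delta$ with probability at least $3/4$.

*Proof.* See Appendix A.6. ∎

**Remark 4.** In the range of Theorem 2(i), this guarantee requires $n_T\ge\frac{\sqrt\kappa}{43}\log\frac1{8\alpha}$. So for bounded $\lambda$ and small $\alpha$, the threshold is $n_T=\Theta(\sqrt\kappa\log(1/\alpha))$ on every in-order schedule. With (4), this proves (1). The single number $n_T$ replaces the maximum delay and minimum budget that govern the bounds of [1].

## 7 Evaluation

Since the optimal error is explicit, schedules can be compared analytically. Take $K$ edge servers with a common budget $\varepsilon$, and put $u=2Kb\varepsilon/N$.

The *synchronous* schedule has $p(t)=K\lfloor(t-1)/K\rfloor$. The recursion gives $s_{jK}=(q+(1-q)e^{-u})^j$. As $q\to1$, the decay exponent per message is asymptotic to $(1-q)(1-e^{-u})/K$.

The *cyclic* schedule has $\tau=K-1$. Here $s_t=\Theta(\varrho^t)$, where $\varrho$ is the positive root of $\varrho^{K}=(1-\beta)\varrho^{K-1}+\beta q$. Differentiating at $q=1$ shows that the exponent is asymptotic to $(1-q)/D$.

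The ratio of the synchronous exponent to the cyclic one therefore tends to
$$(1-e^{-u})\Big(1+\frac1{K(e^{u/K}-1)}\Big).$$
As $K\to\infty$, this increases to $(1-e^{-u})(1+1/u)$.

| $u$ | 0.1 | 0.5 | 1 | 1.793 | 5 | 20 |
|---|---|---|---|---|---|---|
| Limiting ratio | 1.047 | 1.180 | 1.264 | **1.298** | 1.192 | 1.050 |

The maximum occurs at the positive root of $e^u=1+u+u^2$. Per message, asynchrony is nearly free under very weak or very strong privacy. It costs most when the two sources of slowdown are comparable.

## 8 Conclusion

We found the exact high-dimensional limit of private AFL on Wishart quadratics, and the worst-case complexity up to constants. A shrinking sensitivity can give linear convergence, but each accelerated step then costs order $\tau+1+N/(b\varepsilon)$ messages. Our results concern pure DP and schedules fixed in advance. They do not determine the exact worst-case constant, or the complexity when $T$ exceeds $N$.

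## Appendix A: Proofs

### A.1 Proof of Lemma 2

We use two classical facts [21, §3.2]. Let $S$ be standard Wishart on an $n$-dimensional space, with $m\ge n$ degrees of freedom.

- For a fixed unit vector $v$, write $\ell^2=v^\top Sv$ and $u=Sv/\ell=\ell v+w$. Then $\ell^2\sim\chi^2_m$, the vector $w$ is standard Gaussian on $v^\perp$, and $S-uu^\top$ is standard Wishart on $v^\perp$ with $m-1$ degrees of freedom. The three are independent.
- For fixed $r\ne0$, $\|r\|^2/(r^\top S^{-1}r)\sim\chi^2_{m-n+1}$.

Put $S_0=H$. Suppose inductively that $H=\sum_{s<t}u_su_s^\top+S_{t-1}$, with $u_s=\ell_sv_s+P_sg_s$. Suppose also that, given the predecessors of $Z_t$, the matrix $S_{t-1}$ is standard Wishart on $V_{t-1}^\perp$ with $M-t+1$ degrees of freedom.

For $x\in V_{p(t)}$ we have $Hx=\sum_{s\le p(t)}u_s\langle u_s,x\rangle$. So the input of $\mathcal M_t$ is a function of $Z_{<t}$, $g_0$ and $(\ell_s,g_s)_{1\le s\le p(t)}$. In particular, conditioning on $Z_t$ does not change the law of $S_{t-1}$.

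Apply the first fact to $S_{t-1}$ and $v_t$. Let $g_t$ be $w$ plus an independent standard normal multiple of $v_t$, and put $S_t=S_{t-1}-u_tu_t^\top$. This completes the induction.

The joint law is the product of the fixed laws of the $\ell_s$ and $g_s$ with the kernels of the messages. Each kernel depends only on variables that precede its message in both orders. This proves (a).

Now define $r_0=h$ and $r_t=r_{t-1}+c_tu_t$, with $c_t=-\langle r_{t-1},v_t\rangle/\ell_t$. Then $r_t\in V_t^\perp$, so $r_t=P_t\sum_{s\le t}c_sg_s$. Also $r_t\neq0$ almost surely. Substituting $h=r_t-\sum_{s=1}^tc_su_s$ gives
$$2f(x)=\sum_{s=1}^t\big[(\langle u_s,x\rangle+c_s)^2-c_s^2\big]+x^\top S_tx-2\langle r_t,x\rangle.\tag{6}$$
The last two terms depend only on $P_tx$. The matrix $(\langle u_s,v_j\rangle)_{s,j\le t}$ is triangular with positive diagonal, so the component of $x$ in $V_t$ can make every $\langle u_s,x\rangle+c_s$ vanish. Hence
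$$2\min_{V_t}f=-\sum_{s=1}^tc_s^2,\qquad E_t=r_t^\top S_t^{-1}r_t,$$
with the inverse taken on $V_t^\perp$. The gradient at the minimizer over $V_t$ is $-r_t$. This proves (b), and the second fact gives (c). ∎

### A.2 Proof of Lemma 3

Condition on the public randomness. The event is defined by a strict inequality, so by Fatou's lemma we may assume that every $c_s$ is nonzero. Write $w=w_t(\mathbf c)$ and $d_s=a\,c_s^2w_{s,t}/w$, so that $\sum_sd_s=a$.

For $d\in(0,1)$, let $\|\cdot\|_{(d)}$ be the norm of $L^{1/(1-d)}(\mathbb R^N)$, and put $A(d)=d^d(1-d)^{-(1-d)}$. The sharp Young inequality [18] states that, for $d+d'<1$,
$$A(d+d')\,\|\phi*\phi'\|_{(d+d')}^{2/N}\le A(d)\|\phi\|_{(d)}^{2/N}\cdot A(d')\|\phi'\|_{(d')}^{2/N}.\tag{7}$$
Direct integration shows that the density $\phi_s$ of $c_sg_s$ satisfies
$$A(d_s)\|\phi_s\|_{(d_s)}^{2/N}=\Big(\frac{d_s}{2\pi c_s^2}\Big)^{d_s}.\tag{8}$$

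Generate the variables with indices at most $t$ in the delayed order. At any moment, let $g_s$ be the latest Gaussian vector and put $d=d_0+\dots+d_s$. Let $\phi$ be the conditional density of $\sum_{j\le s}c_jg_j$ given the messages so far. We track
$$\Psi=A(d)\big(\mathbb E\|\phi\|_{(d)}\big)^{2/N}.$$
Its initial value is (8) with $s=0$.

*A new vector $g_s$.* It is independent of the past, so $\phi$ becomes $\phi*\phi_s$. By (7), $\Psi$ is multiplied by at most (8).

*A new message $Z_i$.* Fix the earlier messages. Let $k(z\mid\gamma)$ be the density of $Z_i$ with respect to $\nu_i$, given that the partial sum equals $\gamma$. By (5), $k\le e^{b\varepsilon_i}$. Put $r=1/(1-d)$. By Bayes' rule and Jensen's inequality, the expected norm of the new conditional density is
$$\int\|\phi\,k(z\mid\cdot)\|_{(d)}\,d\nu_i(z)\le\Big(\int\phi(\gamma)^r\int k(z\mid\gamma)^r\,d\nu_i(z)\,d\gamma\Big)^{1/r}\le e^{b\varepsilon_id}\|\phi\|_{(d)}.$$
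So $\Psi$ is multiplied by at most $(1-\beta_i)^{-d}$, where $d=\sum_{s\le p(i)}d_s$.

The message factors have product $\prod_sw_{s,t}^{-d_s}$. At the end, therefore,
$$\Psi\le\prod_s\Big(\frac{d_s}{2\pi c_s^2w_{s,t}}\Big)^{d_s}=\Big(\frac a{2\pi w}\Big)^a.$$
A ball of squared radius $(1-a)Nw$ has volume $\mathrm{vol}\le(2\pi e(1-a)w)^{N/2}$. By Hölder's inequality, the probability in question is at most
$$\mathbb E\|\phi\|_{(a)}\cdot\mathrm{vol}^a\le\big((1-a)e^a\big)^{N/2}\le e^{-a^2N/4}.\qquad∎$$

### A.3 Proof of Theorem 1

Put $a=\eta/3$, $Q=q/(1-q)$, $Q'=(1-\eta)Q$ and $\gamma^2=a\delta(1-q)/50$. Note that $q_\eta=Q'/(1+Q')\ge q/2$. Let $\mathbf G_t=[g_0,\dots,g_t]$.

For each $t\le T$, take a $\gamma$-net of the unit sphere of $\mathbb R^{t+1}$ and a $\gamma\sqrt N$-net of the ball of radius $3\sqrt N$ in $\mathbb R^t$. They can be chosen to give at most $(7/\gamma)^{2T+1}$ pairs $(\mathbf c',y')$. Consider the following events.

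1. $\|\mathbf G_T\|\le3\sqrt N$.
2. $\|\mathbf G_t\mathbf c'-\sum_sy'_sv_s\|^2\ge(1-a)Nw_t(\mathbf c')$ for all $t$ and all net pairs.
3. $\|r_t\|^2\le(1+a)(M-N)E_t$ for all $t$.
4. $|E_0/Q-1|\le\eta$.

By (2), the first fails with probability at most $2e^{-N/2}$. By Lemma 3, the second fails with probability at most $(T+1)(7/\gamma)^{2T+1}e^{-a^2N/4}$. Since $M-N\ge(1-q)N$, Lemma 2(c) and chi-square tail bounds show that the last two fail with probability at most $CTe^{-c\eta^2(1-q)N}$. The hypothesis on $N$ makes the total at most $\delta$. Assume that all four events hold.

Take a unit vector $\mathbf c$. Round it, and the coordinates of the projection of $\mathbf G_t\mathbf c$ onto $V_t$, to the nets. Since $\sqrt{w_t}$ is 1-Lipschitz, events 1 and 2 give
$$\sqrt{(1-a)w_t(\mathbf c)}\le\|P_t\mathbf G_t\mathbf c\|/\sqrt N+5\gamma\|\mathbf c\|.$$
By homogeneity this holds for all $\mathbf c$. Apply it to the random coefficients of Lemma 2, for which $\|\mathbf c\|^2\le1+E_0$, and write $w_t=w_t(c_0,\dots,c_t)$. Using $(x+y)^2\le x^2/(1-a)+y^2/a$, we obtain
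$$\|r_t\|^2/N\ge(1-a)^2w_t-25\gamma^2(1+E_0)/a.$$
Event 3 gives $E_t\ge(1-a)Q\|r_t\|^2/N$, and $(1-a)^3\ge1-\eta$. Hence
$$\bar E_t:=E_t+\tfrac12q\delta(1+E_0)\ge Q'w_t.$$
In terms of $e_t=\bar E_t+w_t$, this says
$$\bar E_t\ge q_\eta e_t.\tag{9}$$

For $s>p(t)$, the weights $w_{s,t}$ and $w_{s,t-1}$ equal $1$, and the terms $c_s^2=\bar E_{s-1}-\bar E_s$ telescope. Thus
$$e_t=\bar E_{p(t)}+\sum_{s\le p(t)}c_s^2w_{s,t},\qquad e_{t-1}=\bar E_{p(t)}+\sum_{s\le p(t)}c_s^2w_{s,t-1}.$$
For $s\le p(t)$ we have $w_{s,t}=(1-\beta_t)w_{s,t-1}$. With (9), it follows that
$$e_t=(1-\beta_t)e_{t-1}+\beta_t\bar E_{p(t)}\ge(1-\beta_t)e_{t-1}+\beta_tq_\eta e_{p(t)}.$$
Since $e_0\ge1+E_0$, induction gives $e_T\ge(1+E_0)s_T(q_\eta)$. Using (9) again,
$$E_T\ge q_\eta(1+E_0)\big(s_T(q_\eta)-\delta\big).$$
Finally, event 4 gives $q_\eta(1+E_0)/E_0\ge(1-\eta)/(1+\eta)\ge1-2\eta$. The theorem follows, the case $s_T(q_\eta)\le\delta$ being trivial. ∎

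### A.4 Proof of Theorem 2

**(i)** Put $\theta=8/\sqrt\kappa\le1$ and $M=\lceil(1+\theta)^2N\rceil$. By (2) with $u=\theta\sqrt N/2$, the spectrum of $H$ lies in $[16N/\kappa,16N]$ except with probability $2e^{-8N/\kappa}\le1/8$.

We have $2\theta\le1/Q\le4\theta$. So Theorem 1 applies with $\eta=1/4$ and $\delta=\alpha$, and
$$1/q_\eta\le1+16\theta/3\le e^{43/\sqrt\kappa}.$$
By (3), on the events of Appendix A.3,
$$\operatorname{err}(x_T)\ge\tfrac12e^{-43n_T/\sqrt\kappa}-\alpha,\qquad E_0/Q\in[3/4,5/4].$$
Rescale the argument and the values of $f$ by deterministic constants, so that on these events the spectrum lies in $[L/\kappa,L]$ and the initial gap in $[\Delta/2,\Delta]$. Rescaling maps private algorithms to private algorithms. All the events hold together with probability at least $3/4$, and averaging yields a fixed instance.

**(ii)** Take $\kappa=64(1+n_T)^2$, $\alpha=10^{-4}$ and $\Delta=LR^2/(2\kappa)$. Let $\varphi(u)=u$ for $u\le\Delta$, and $\varphi(u)=2\sqrt{\Delta u}-\Delta$ otherwise. For a quadratic $f$ with $f(0)=0$, set $\tilde f=\varphi(f+\Delta)$.

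Since $f(x)=\frac12\langle x,\nabla f(x)+\nabla f(0)\rangle$, a record for $\tilde f$ is a function of the record for $f$ and the published models. So the given algorithm, run on $\tilde f$, is a private algorithm for $f$. Part (i) supplies a quadratic with $\|x^*\|^2\le2\Delta\kappa/L=R^2$ on which $f(x_T)-f^*\ge\Delta/1000$ with probability at least $3/4$.

We check that $\tilde f$ is admissible. The function $\sqrt{f+\Delta}$ is convex, and $u\mapsto\varphi(u^2)$ is convex and nondecreasing for $u\ge0$. So $\tilde f$ is convex. It is $L$-smooth because $\varphi$ is concave with $0<\varphi'\le1$. Moreover,
$$\|\nabla\tilde f\|^2\le\varphi'(f+\Delta)^2\cdot2L(f+\Delta)\le2L\Delta\le L^2R^2.$$

Where $f\le0$, the two functions have the same gap and gradient, and $\|\nabla f\|^2\ge2(L/\kappa)(f-f^*)$. Where $f>0$, the gap of $\tilde f$ is at least $\Delta/2$, and
$$\|\nabla\tilde f\|^2\ge\frac{\Delta}{f+\Delta}\cdot\frac{2L}\kappa\Big(f+\frac\Delta2\Big)\ge\frac{L\Delta}\kappa.$$
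Both claims follow for $\tilde f$. ∎

### A.5 Proof of Theorem 3

The lower bound follows from Theorem 1 by letting $\eta,\delta\to0$.

For the upper bound, all messages carry their intended indices with probability at least $1-2T/\sqrt N$. It therefore suffices to analyze the process in which they always do. Regard codebook $t$ as part of $Z_t$ and apply Lemma 2. All limits below are in probability. We use three observations.

- **(O1)** $\langle g_j,g_s\rangle/N\to\mathbf 1\{j=s\}$, $\ell_t^2/N\to1/q$ and $E_0\to q/(1-q)$.
- **(O2)** By the delayed order, the vectors $g_s$ with $s>p(t)$ are independent of $v_1,\dots,v_t$ and $\rho_t$. Their inner products with any unit vector determined by these are standard normal.
- **(O3)** A spherical cap of angle $\vartheta<\pi/2$ has measure $(\sin\vartheta)^{N+o(N)}$ [23]. Hence the best of the $m_t$ candidates satisfies $\langle v_t,\rho_t\rangle/\|\rho_t\|\to\sqrt{\beta_t}$. Given the predecessors of $Z_t$ in the original order, the rest of $v_t$ has a uniform direction in $V_{t-1}^\perp\cap\rho_t^\perp$. So for $s<t$,
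$$\langle v_t,g_s\rangle=\sqrt{\beta_t}\,\langle\rho_t,g_s\rangle/\|\rho_t\|+o_P(\sqrt N).$$

Put $A_{t,s}=\langle v_t,g_s\rangle/\sqrt N$. We show by induction on $t$ that $c_t$ and all $A_{t,s}$ converge to constants, and that $\|\rho_t\|^2/N$ converges to a positive constant.

We have $\rho_t=\sum_{j\le p(t)}c_jP_{t-1}g_j$ and
$$\langle P_{t-1}g_j,g_s\rangle/N=\langle g_j,g_s\rangle/N-\sum_{i<t}A_{i,j}A_{i,s}.$$
So $\langle\rho_t,g_s\rangle/N$ and $\|\rho_t\|^2/N$ converge to constants. For positivity, note that $\rho_1=g_0$ and, for $t\ge2$,
$$\rho_t=P_{t-1}\rho_{t-1}+\sum_{p(t-1)<s\le p(t)}c_sP_{t-1}g_s.$$
By (O2) and (O3) at time $t-1$, $\|\rho_t\|^2\ge(1-\beta_{t-1})\|\rho_{t-1}\|^2-o_P(N)$.

Now (O3) gives convergence of $A_{t,s}$ for $s<t$, and (O2) gives $A_{t,s}\to0$ for $s\ge t$. Finally, $c_t=-(\sqrt N/\ell_t)\sum_{s<t}c_sA_{t,s}$ converges. This completes the induction.

Next write $r_{t-1}=\rho_t+\sum_{p(t)<s<t}c_sP_{t-1}g_s$. By (O1)–(O3), up to $o_P(1)$ terms,
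$$\frac{\|r_{t-1}\|^2}N=\frac{\|\rho_t\|^2}N+E_{p(t)}-E_{t-1},\qquad c_t^2=q\beta_t\frac{\|\rho_t\|^2}N.$$
Lemma 2(c) gives $\|r_{t-1}\|^2/N=(1/q-1)E_{t-1}+o_P(1)$. Therefore
$$E_t=E_{t-1}-c_t^2=(1-\beta_t)E_{t-1}+\beta_tqE_{p(t)}+o_P(1),$$
and $E_T/E_0=s_T(q)+o_P(1)$.

By (6), the minimizer over $V_T$ is $N^{-1/2}\sum_jy_jv_j$, where
$$\frac{\ell_s}{\sqrt N}\,y_s+\sum_{j>s}A_{j,s}y_j=-c_s\qquad(1\le s\le T).$$
This triangular system converges to a deterministic one with diagonal $q^{-1/2}$. Define $\bar y$ as the solution of the limiting system. By (6), using $\bar y$ in place of $y$ increases $f$ by $o_P(1)$. ∎

### A.6 Proof of Theorem 4

*Number of epochs.* Induction gives $n_{t-1}\le n_t\le1+n_{p(t)}$. In an epoch starting at $t_j$, the messages that are not fresh come first, and after them $n_t\le1+n_{t_j}$. Each fresh message adds at most $\beta_t$, for a total of at most $2$. So at least $n_T/3-1$ epochs are completed. Since $\lfloor b\varepsilon_t\rfloor\ge N\beta_t/4$, each supplies at least $N/4$ measurements.

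*The gradient bound.* Each level receives $m\ge\lfloor N/(4J+4)\rfloor$ measurements. A message carries at most $b$ of them, so no sample has weight above $1/m$ in an estimate. By the Hoeffding and Bernstein inequalities, an estimate errs by $1/(4\lambda)$ or more with probability at most $4e^{-cm/\lambda^2}$. As $J=O(\log(\kappa T/\alpha))$, all estimates in a step are accurate except with probability $1/(20T)$.

Suppose they are accurate and that $g:=\|\nabla f(y)\|\le\theta_0$. If $\theta_j>\lambda g$, then $\pi_j=0$. If $\theta_j\le g/2$, then $g\le\mathbb E\|\nabla F\|\le g/2+\lambda g\pi_j$, so $\pi_j\ge1/(2\lambda)$. It follows that $g/4\le\theta\le\max(\lambda g,\theta_J)$. Thus no gradient is clipped, and $G^2\le16\lambda^4(g^2+\theta_J^2)$.

*The gradient estimate.* For every $v$ we have $\mathbb E[a\|v\|\operatorname{sign}\langle a,v\rangle]=\sqrt{2/\pi}\,v$, so $\mathbb E\tilde g=\nabla f(y)$. Given the samples, the terms of $\tilde g$ are independent. Each has a mean of norm at most $G$ and a second moment at most $9\pi NG^2/2$. Hence
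$$\mathbb E\|\tilde g\|^2\le(1+18\pi)G^2\le B(g^2+\theta_J^2).$$

*One step.* Let $\Phi=f(\bar x)-f^*+\frac\mu2\|z-x^*\|^2$, and mark updated values by $+$. Smoothness gives
$$\mathbb Ef(\bar x^+)\le f(y)-\frac{g^2}{BL}+\frac{g^2+\theta_J^2}{2BL}.$$
Since $\omega(z-y)=y-\bar x$ and $\omega^2B/\mu=1/(BL)$,
$$\begin{aligned}\frac\mu2\mathbb E\|z^+-x^*\|^2\le{}&\frac{\mu(1-\omega)}2\|z-x^*\|^2+\frac{\mu\omega}2\|y-x^*\|^2+\frac{g^2+\theta_J^2}{2BL}\\&+\big\langle\nabla f(y),(1-\omega)(\bar x-y)+\omega(x^*-y)\big\rangle.\end{aligned}$$
Add the two bounds, and use convexity at $\bar x$ and strong convexity at $x^*$. The result is
$$\mathbb E\Phi^+\le(1-\omega)\Phi+\theta_J^2/(BL).$$

*All steps.* Let $\mathcal G_j$ be the event that each of the first $j$ steps starts with $\Phi\le60T\Delta$ and has accurate estimates. It is determined before the second epoch of step $j$. On it, $g^2\le2\kappa L\Phi\le\theta_0^2$ in each of those steps. Since $\Phi_0\le2\Delta$,
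$$\mathbb E[\Phi_j\mathbf 1_{\mathcal G_j}]\le2\Delta(1-\omega)^j+\alpha\Delta/40\le3\Delta.$$
Markov's inequality gives $\Pr(\mathcal G_j\setminus\mathcal G_{j+1})\le1/(10T)$. So these events all hold with probability at least $9/10$.

The hypothesis on $n_T$ provides at least $\omega^{-1}\log(80/\alpha)$ steps, after which the expectation above is at most $\alpha\Delta/20$. A last use of Markov's inequality bounds the total failure probability by $1/10+1/20<1/4$. ∎
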